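# Upper and lower bounds on the number of linear inequalities in block slice samplers for Bayesian logistic and Poisson models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic, Poisson and exponential hazard regressions with constrained coefficients can be fitted by the uniformly ergodic block slice sampler of Ren, Morris and Barnett. Its expensive step is a draw from a $d$-dimensional normal distribution truncated by $N$ linear inequalities, one per observation. We ask how far this number can be reduced without changing the Markov chain. A reduced step draws from the same normal distribution on a larger polyhedron, and makes the full draw only if the result misses the slice. Let $\epsilon$ bound the stationary probability of a miss, let $L=\log(d/\epsilon)$, and fix a bound $\rho$ on the prior scale of the linear predictors. We prove that $O(dLe^{\rho\sqrt{2L}})$ inequalities suffice on average, for every data set and every $N$. When $\epsilon\le1/32$ and $d/L^2$ is large, we construct data sets on which every reduced step needs order $dL^{-4}e^{\rho\sqrt{2L}}$ inequalities. For fixed $\epsilon\le 1/32$, the worst case is thus $d^{1+o(1)}$, but exceeds $d$ times any power of $\log d$. For sufficiently concentrated posteriors the upper bound improves to $O(dL)$, and a threshold rule based on stationary mean step sizes attains $O(d\log^2(N/\epsilon))$.

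## 1. Introduction

Order, sign and shape restrictions are common in regression for binary, count and event time outcomes. Auxiliary variables handle them conveniently, because one uniform variable per observation turns the likelihood into further linear inequalities (Damien, Wakefield and Walker, 1999; Ghosal and Ghosh, 2022). Ren, Morris and Barnett (2022) develop this idea into a block slice sampler for generalized linear mixed models and generalized additive models. Building on Mira and Tierney (2002), they prove uniform ergodicity and a Markov chain central limit theorem (CLT) when the random effect precisions are bounded below.

Their theorem assumes an exact draw from a truncated normal distribution at each iteration, and they identify the cost of this draw as a limitation. The draw involves $N$ likelihood inequalities, however small the number $d$ of coefficients. General samplers for such distributions work with all the inequalities supplied to them (Li and Ghosh, 2015; Wu and Gardner, 2024). We ask how many are needed to run exactly the same chain.

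Related problems have very different answers. The optimum of a convex program is determined by at most $d$ of its constraints (Clarkson, 1995; Calafiore and Campi, 2005). Approximating a Euclidean ball of Gaussian measure $1/2$ to constant accuracy requires $2^{\Theta(\sqrt d)}$ half-spaces (De, Nadimpalli and Servedio, 2024). Between these extremes, the zero cell of a stationary isotropic Poisson hyperplane process has order $d^{3/2}$ facets on average (Kabluchko, 2023). A slice is a random polyhedron whose normals come from an arbitrary design, and none of these results applies to it. We know of no earlier bound for slices.

For a fixed prior scale $\rho$ and a fixed failure probability $\epsilon\le1/32$, we show that the worst-case number of inequalities is

$$
d\exp\{\rho\sqrt{2\log d}+O(\log\log d)\}.
$$

The upper bound is uniform over sample sizes, designs, responses and prior constraints, and it uses a subset of the original inequalities. The lower bound holds even if new inequalities may be invented, provided that they contain the slice. We also give sharper bounds for concentrated posteriors.

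The upper bounds use leave-one-out counting, in the spirit of Clarkson (1995) and of the analysis of posterior draws by Haussler, Kearns and Schapire (1994). The lower bounds adapt the hiding set argument of Kaibel and Weltge (2015) to sets of positive probability.

## 2. Methods

### 2.1 Block slice sampler

Let $\eta\in\mathbb R^d$ contain the fixed and random effects. Let $v_i=v_i(\eta)=m_i^\top\eta+o_i$ be the linear predictors, with nonzero design rows $m_i$ and known offsets $o_i$. The likelihood is proportional to $\prod_{i=1}^N\exp\{y_iv_i-\xi(v_i)\}$. Throughout, $\xi(v)=\log(1+e^v)$ or $\xi(v)=e^v$. The second choice covers Poisson and exponential proportional hazards regression. Both functions increase from $0$ to $\infty$ and satisfy

$$
\xi(v)\le e^v,\qquad \xi'(v)\le\xi'(v+x)\le e^x\xi'(v)\quad(x\ge0).\tag{1}
$$

Thus $g=\xi'e^{-\xi}$ is a probability density with survival function $e^{-\xi}$, and $g(v+x)\le e^xg(v)$ for $x\ge0$.

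Given the precisions $\tau$, the prior is normal with precision matrix $A(\tau)$, restricted to a polyhedron with nonempty interior. The truncated gamma prior of Ren et al. (2022) gives $A(\tau)\succeq A(\tau_0)\succ0$. We define the prior scale $\rho$ by

$$
\rho^2=\max_i\,m_i^\top A(\tau_0)^{-1}m_i .
$$

In a model with only fixed effects, $A$ is a constant matrix.

We condition on $\tau$ from now on. Let $q$ be the probability density proportional to the prior times $\exp(\sum_iy_iv_i)$. It is again a normal density restricted to the prior polyhedron, and we also write $q$ for its measure. The posterior is $\pi(\eta)\propto q(\eta)\prod_ie^{-\xi(v_i)}$.

From the state $\eta$, the sampler draws independent $\omega_i\sim\mathrm U(0,e^{-\xi(v_i)})$. With $c_i=\xi^{-1}(-\log\omega_i)$, the slice and the law of the next state $\eta'$ are

$$
K=\{\eta: v_i(\eta)\le c_i,\ i=1,\dots,N\},\qquad \nu=q(\cdot\mid K).
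$$

At stationarity, $(\eta,c)$ has density proportional to

$$
q(\eta)\prod_{i=1}^N g(c_i)\,\mathbb I(v_i\le c_i).\tag{2}
$$

Given $c$, the states $\eta$ and $\eta'$ are independent with law $\nu$. Probabilities and expectations refer to this stationary law unless stated otherwise.

### 2.2 Exact updates with fewer inequalities

A *reduction* is a measurable, possibly randomized, rule that takes $(\eta,c)$ and returns a polyhedron $P\supseteq K$ defined by $k(P)$ linear inequalities. The prior constraints remain part of $q$ and are not counted. The reduced update has two steps.

1. Draw $\tilde\eta$ from the truncated normal distribution $q(\cdot\mid P)$.
2. If $\tilde\eta\in K$, set $\eta'=\tilde\eta$. Otherwise draw $\eta'$ from $\nu$.

Conditional on landing in $K$, the first draw has law $\nu$. Every reduction therefore leaves the transition kernel unchanged, from every starting point. Uniform ergodicity and the CLT carry over without modification.

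The *failure probability* is $\mathbb E\{1-q(K)/q(P)\}$, the probability that the full draw is needed. For $0<\epsilon<1$, define

$$
\kappa_\epsilon=\inf\{\mathbb E\,k(P):\text{the failure probability is at most }\epsilon\},\qquad L=\log(d/\epsilon).
$$

## 3. Upper and lower bounds on the number of inequalities

**Theorem 1.** *For every data set, every $\tau$ allowed by the truncated prior and every $\epsilon\in(0,1)$,*

$$
\kappa_\epsilon\le1400\,d\,(L+7)\exp\{\rho\sqrt{2L}+2\rho^2+8\rho\}.
$$

*A reduction that keeps a subset of the original inequalities achieves this bound.*

The bound does not involve $\tau$, so it also holds after averaging over $\tau$ in the hierarchical model. The next theorem shows that its dependence on $d$ and $\epsilon$ can be improved only by powers of $L$, in the stated range.

**Theorem 2.** *Fix $\rho>0$ and either choice of $\xi$. There is a constant $C_\rho$ with the following property. Whenever $\epsilon\le1/32$ and $d\ge C_\rho L^2$, some data set and unconstrained normal prior of scale $\rho$ satisfy*

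$$
\kappa_\epsilon\ge C_\rho^{-1}\,d\,L^{-4}\exp\{\rho\sqrt{2L}\}.
$$

Informally, the number of cutoffs $c_i$ at distance $x$ from the bulk of the slice can grow like $e^x$. Each is violated with probability about $e^{-x^2/(2\rho^2)}$. They become negligible only near $x=\rho\sqrt{2L}$.

### 3.1 Concentrated posteriors and a threshold rule

The prior scale disappears once the data determine the linear predictors well. Let $s_i$ be the standard deviation of $v_i$ under $\pi$, and consider the condition

$$
\max_is_i\le\frac1{32(L+7)\log(eN)}.\tag{3}
$$

For fixed $d$ and $\epsilon$, it holds for large $N$ whenever $\max_is_i=O(N^{-1/2})$.

**Theorem 3.**

*(a) Under (3), $\kappa_\epsilon\le1400\,d\,(L+7)$, whatever the value of $\rho$.*

*(b) Let $\ell=\log(1/\epsilon)\ge20$ and $d\ge16\log\ell$. For either choice of $\xi$ and a standard normal prior, there are arbitrarily large data sets that satisfy (3) and have*

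$$
\kappa_\epsilon\ge\frac{d\,\ell}{5120\log\ell}.
$$

If also $\epsilon\le1/d$, then $\ell\ge L/2$, and the two bounds differ by a factor $O(\log L)$.

The reductions behind Theorems 1 and 3(a) use quantiles of truncated normal distributions, which are costly to compute. A simpler rule compares each current slack with a fixed threshold. Let

$$
\Delta_i=\mathbb E|v_i(\eta')-v_i(\eta)|,\qquad \Lambda=\log(N/\epsilon)+2 .
$$

**Theorem 4.** *Keep inequality $i$ exactly when $c_i-v_i(\eta)\le t_i$. If $t_i\ge700\Lambda^2\Delta_i$ for all $i$, the failure probability is at most $\epsilon$. If also $t_i\le\min(1,a\Lambda^2\Delta_i)$ for some number $a$, and $s_i\le1/4$, for all $i$, then the expected number kept is at most $Cad\Lambda^2$. Here $C$ is an absolute constant.*

Take $\epsilon=1/N$ and $a$ fixed. Under these conditions, an iteration passes an average of $O(d\log^2N)$ likelihood inequalities to the truncated normal sampler, including the occasional full draw. All proofs are in the final section.

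## 4. Illustrative examples

The lower bounds come from two designs. Both use only fixed effects, with no offsets or prior constraints. The coefficients are divided into blocks, and each design row is supported on one block. Coefficients left over do not enter the likelihood.

**Example A: rare events.** Put $b=\rho\sqrt{2L}$ and $r=\lceil b\rceil$, and choose a prime $p$ between $(b+1)^2$ and $4(b+1)^2$. We use the vectors of DeVore (2007). Each polynomial of degree at most $r$ over $\mathbb F_p$ gives a unit vector $\theta\in\mathbb R^{p^2}$, equal to $p^{-1/2}$ on the graph of the polynomial and zero elsewhere. Distinct polynomials agree at no more than $r$ points, so

$$
0\le\theta_i^\top\theta_j\le r/p\le1/(b+1)\qquad(i\ne j).\tag{4}
$$

For large $L$ there are $p^{r+1}\ge e^b$ such vectors. Select $n=\lfloor e^b/L\rfloor$ of them, and use the rows $\rho\theta_i$ in each of $\lfloor d/p^2\rfloor$ blocks. Set every response to zero. Take the prior $\mathrm N(\mu,I_d)$, with all entries of $\mu$ equal to $-b/(\rho\sqrt p)$.

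Then $q$ equals the prior, and each $v_i$ has law $\mathrm N(-b,\rho^2)$ under $q$. The slice is bounded by many distant, nearly orthogonal hyperplanes, as in the Gaussian polytopes of Nazarov (2003). This example proves Theorem 2.

**Example B: replicated observations.** Put $J=\lfloor\ell/10\rfloor$ and $d_0=\lceil16\log J\rceil$. There are unit vectors $\theta_1,\dots,\theta_J\in\mathbb R^{d_0}$ with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail this requirement with probability at most $J^2e^{-d_0/8}/2<1$.

Use the rows $m_j=(1,\theta_j)$ in each of $\lfloor d/(d_0+1)\rfloor$ blocks, and replicate every row an even number $n$ of times. In the Poisson model, all responses are one. In the logistic model, half of the responses for each row are one. The prior is $\mathrm N(0,I_d)$.

Within a block, the vectors $z_i=(-1,2\theta_i)$ satisfy

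$$
m_i^\top z_i=1,\qquad -3\le m_j^\top z_i\le0\quad(j\ne i),\qquad\|z_i\|^2=5.\tag{5}
$$

A move along $z_i$ can therefore cross inequality $i$ without approaching those of the other rows. This example proves Theorem 3(b).

## 5. Discussion

The lower bound on the precisions, introduced to obtain uniform ergodicity, also limits the complexity of the truncated normal step. At a fixed prior scale and failure probability, a nearly linear number of inequalities in $d$ suffices for every sample size. Example A shows that this cannot be improved to $d$ times a power of $\log d$.

These results count inequalities, and drawing and checking all the cutoffs still takes $O(Nd)$ operations. Our constants are not optimized. Theorem 1 is numerically uninformative for vague priors, where Theorems 3 and 4 are more relevant. The mean steps in Theorem 4 depend on $\tau$ and would have to be estimated, although poor fixed thresholds affect only cost and never exactness.

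The lower bounds concern polyhedra in $\mathbb R^d$ that contain the slice, with the normal kernel unchanged. They do not cover other proposal families or formulations with additional variables. Removing the remaining logarithmic gaps is also open.

## Proofs

We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. We use three published facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, a log-concave density on the line has a log-concave survival function and a nondecreasing hazard.

**(F2)** If a real variable $X$ has a log-concave density and standard deviation $s$, then its density is at most $1/s$, and $\Pr(|X-\mathbb EX|\ge xs)\le e^{1-x}$ (Lovász and Vempala, 2007, Lemmas 5.5 and 5.7).

**(F3)** If the density of $X$ is a log-concave function times a normal density of variance at most $\rho^2$, then $X$ has the law of a nondecreasing $\rho$-Lipschitz function of a standard normal variable (Caffarelli, 2000).

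By (F1), both (F2) and (F3) apply to $v_i$ under $q$ conditioned on any convex set of positive probability.

### Counting and removing inequalities

Let $K_{-i}$ be the slice with inequality $i$ removed. Let $F_i$ and $f_i$ be the distribution function and density of $v_i$ under $q(\cdot\mid K_{-i})$. They depend only on $c_{-i}$. By (2), the density of $(v_i,c_i)$ given $c_{-i}$ is

$$
f_i(v)\,g(s)\,\mathbb I(v\le s)\Big/\int gF_i .\tag{6}
$$

Where $F_i(s)>0$, put

$$
D_i(s)=\frac1{F_i(s)}\int_{-\infty}^s(s-v)f_i(v)\,dv,\qquad w_i=\frac{f_i(c_i)}{F_i(c_i)}D_i(c_i).
$$

Call $i$ a *core* index if $F_i(c_i)\le3/4$. The first lemma is a log-concave form of the classical decomposition of a polytope into cones over its facets.

**Lemma 1.** *Almost surely, $\sum_iw_i\le d$ and there are at most $8d$ core indices.*

*Proof.* Write $Z(c)=q(K)$. By (F1), $\log Z$ is concave. Since $c$ has a density, $\log Z$ is almost surely differentiable at $c$, with partial derivatives $f_i(c_i)/F_i(c_i)$.

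Let $\bar\eta$ be the mean of $\nu$, and let $D$ be the vector with entries $D_i(c_i)=c_i-v_i(\bar\eta)$. For $0<\lambda<1$, the map $\eta\mapsto(1-\lambda)\eta+\lambda\bar\eta$ sends $K$ onto the slice with cutoffs $c-\lambda D$. Log-concavity of $q$ gives

$$
\frac{Z(c-\lambda D)}{Z(c)}\ge(1-\lambda)^d\,\mathbb E_\nu\left[\left\{\frac{q(\bar\eta)}{q(\eta)}\right\}^\lambda\right]\ge(1-\lambda)^d.
$$

The last step uses Jensen's inequality and $\log q(\bar\eta)\ge\mathbb E_\nu\log q$. Differentiating at $\lambda=0$ proves $\sum_iw_i\le d$.

If $i$ is core, monotonicity of the hazard gives $f_i(v)\le4f_i(c_i)$ for $v\le c_i$. Under $\nu$, the nonnegative variable $c_i-v_i$ then has density at most $B=4f_i(c_i)/F_i(c_i)$. Its mean is at least $1/(2B)$, so $w_i\ge1/8$. ∎

Let $a_i$ be the lower quartile of $F_i$, and let $a_i+\sigma_i$ be its median. By (F3), $0<\sigma_i\le\rho$. If $i$ is not core, each of the events

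$$
\{v_i\le a_i\},\qquad\{a_i\le v_i\le a_i+\sigma_i\},\qquad\{v_i\ge a_i+\sigma_i\}\tag{7}
$$

has $\nu$-probability at least $1/4$.

**Lemma 2.** *For every measurable $\psi\ge0$,*

$$
\mathbb E\sum_{i\text{ not core}}\psi(c_i-a_i,\sigma_i)\le32d\sup_{0<\sigma\le\rho}\frac1\sigma\int_0^\infty\psi(x,\sigma)e^x\,dx .
$$

*Proof.* By (6), the density $g_i$ of $c_i$ given $c_{-i}$ is proportional to $gF_i$. For $a_i\le s'\le a_i+\sigma_i\le s$, we have $g(s)\le e^{s-a_i}g(s')$ and $F_i(s)\le4F_i(s')$. Index $i$ is core whenever $c_i\in[a_i,a_i+\sigma_i]$. Averaging over $s'$ therefore yields

$$
g_i(s)\le\frac{4e^{s-a_i}}{\sigma_i}\Pr(i\text{ is core}\mid c_{-i})\qquad(s\ge a_i+\sigma_i).
$$

Multiply by $\psi(s-a_i,\sigma_i)$ and integrate over $s\ge a_i+\sigma_i$. Then take expectations, sum over $i$ and apply Lemma 1. ∎

An inequality may have little effect only because a similar one is present. The next lemma justifies removing many at once. Define

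$$
T(x,\sigma)=\min\left\{e^{-x/(8\sigma)},\ \bar\Phi\left(\frac{x-\sigma}\rho-2\right)\right\}.
$$

**Lemma 3.** *Fix $c$ with $q(K)>0$, and let $P$ keep the inequalities in a set $S$. For each $i\notin S$, let $[a'_i,a'_i+\sigma'_i]\subset(-\infty,c_i]$ contain $v_i$ with $\nu$-probability at least $1/4$. Then*

$$
1-\frac{q(K)}{q(P)}\le2\sum_{i\notin S}T(c_i-a'_i,\sigma'_i).
$$

*Proof.* For $\lambda\in[0,\infty]$, obtain $K_\lambda$ from $K$ by adding $\lambda$ to every cutoff outside $S$. The function $u(\lambda)=1-q(K)/q(K_\lambda)$ is continuous, with $u(0)=0$ and $K_\infty=P$. Choose $\lambda$ with $u(\lambda)=\min\{u(\infty),1/2\}$. Then $\nu_\lambda=q(\cdot\mid K_\lambda)\ge\nu/2$.

Let $H$ be the survival function of $v_i$ under $\nu_\lambda$. It falls by at least $1/8$ across $[a'_i,a'_i+\sigma'_i]$. By log-concavity,

$$
H(a'_i+x)\le(7/8)^{x/\sigma'_i}\le e^{-x/(8\sigma'_i)}\qquad(x\ge\sigma'_i).
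$$

Also $1-H(a'_i+\sigma'_i)\ge1/8>\Phi(-2)$, so (F3) gives the other bound in $T$. A union bound shows that $u(\lambda)=\nu_\lambda(K^c)\le\sum_{i\notin S}T(c_i-a'_i,\sigma'_i)$. Finally, $u(\infty)\le2u(\lambda)$. ∎

### Proof of Theorem 1

Put $L'=L+7$, $\sigma_0=1/(16L')$ and $x_*=\rho(\sqrt{2L}+2\rho+8)$. Define

$$
x(\sigma)=\begin{cases}16L'\sigma,&\sigma\le\sigma_0,\\ x_*,&\sigma>\sigma_0.\end{cases}
$$

Keep all core indices, and every other index with $c_i-a_i\le x(\sigma_i)$. We first show that

$$
\frac1\sigma\int_{x(\sigma)}^\infty T(x,\sigma)e^x\,dx\le16e^{-L'}\qquad(0<\sigma\le\rho).\tag{8}
$$

If $\sigma\le\sigma_0$, the integrand is at most $e^{-x/(16\sigma)}$, and (8) follows by integration.

If $\sigma>\sigma_0$, use $T(x,\sigma)\le\bar\Phi(x/\rho-3)$. Substitute $x=\rho(z+3)$ and apply twice the bound $\bar\Phi(z)\le e^{-z^2/2}/2$, valid for $z\ge0$:

$$
\begin{aligned}
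\int_{x_*}^\infty\bar\Phi(x/\rho-3)e^x\,dx
&\le\rho\exp\left\{3\rho+\frac{\rho^2}2-\frac{(\sqrt{2L}+\rho+5)^2}2\right\}\\
&\le\exp\{-L-5\sqrt{2L}-25/2\}\le e^{-L'}/L'.
\end{aligned}
$$

Since $1/\sigma\le16L'$, (8) follows again.

By (7), Lemma 3 and Lemma 2, the failure probability is at most

$$
2\cdot32d\cdot16e^{-L'}=1024e^{-7}\epsilon<\epsilon.
$$

For the size, $\sigma^{-1}\int_0^{x(\sigma)}e^x\,dx$ is at most $16eL'$ when $\sigma\le\sigma_0$, and at most $16L'e^{x_*}$ otherwise. Lemmas 1 and 2 give

$$
\mathbb E\,k(P)\le8d+512\,dL'\max(e,e^{x_*})\le1400\,dL'e^{x_*}.\qquad∎
$$

### Proof of Theorem 2

We begin with a lemma that serves both lower bounds. In it, identical predictors may be merged by keeping their smallest cutoff. Let $h>0$, and let $G$ be a set of indices determined by $c$. For $i\in G$, define

$$
R_i=\{\eta:\ c_i<v_i\le c_i+h,\quad v_j\le c_j-h\,\mathbb I(j\in G)\text{ for all }j\ne i\}.
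$$

**Lemma 4.** *Let $\epsilon\le1/32$ and $\gamma>0$. Suppose that sets $A_i\subseteq K$, defined for $i\in G$ and determined by $c$, satisfy*

$$
\mathbb E|G|^2\le\gamma^2,\qquad\sum_i\Pr(i\in G,\ \eta\in A_i)\ge\frac\gamma2,\qquad q(R_i)\ge\frac{4\epsilon}\gamma\,q(A_i)\quad(i\in G).
$$

*Then $\kappa_\epsilon\ge\gamma/8$.*

*Proof.* The sets $R_i$ are disjoint from each other and from $K$. For $i\ne j$, the midpoint of a point of $R_i$ and a point of $R_j$ lies in $K$. The complement of a half-space containing $K$ is convex, so it meets at most one $R_i$. Hence any polyhedron $P\supseteq K$ contains all but at most $k(P)$ of these sets.

Put $\delta=4\epsilon/\gamma$ and $Y=\delta\sum_{i\in G:\,R_i\subseteq P}\nu(A_i)$. Then $q(P)/q(K)\ge1+Y$, and

$$
1-\frac{q(K)}{q(P)}\ge Y-Y^2\ge\delta\sum_{i\in G}\nu(A_i)-\delta k(P)-\delta^2|G|^2 .
$$

If the failure probability is at most $\epsilon$, taking expectations gives $\epsilon\ge2\epsilon-\delta\,\mathbb Ek(P)-16\epsilon^2$. Therefore $\mathbb Ek(P)\ge\gamma(1-16\epsilon)/4\ge\gamma/8$. ∎

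Now consider Example A. Taking $C_\rho$ large ensures that $L$ is large and that $d\ge p^2$. Asymptotic notation refers to $L\to\infty$ with $\rho$ fixed, uniformly in the admissible $d$ and $\epsilon$.

*Comparison with independent cutoffs.* Under an auxiliary law $\Pr_0$, let $\eta\sim q$ and $c_1,\dots,c_N\sim g$ be independent. By (2), the stationary law is $\Pr_0$ conditioned on $\eta\in K$. The blocks remain independent under this conditioning. By (1), $\Pr_0(c_j<v_j+3\mid\eta)\le e^{v_j+3}$. Thus, in any one block,

$$
\Pr\nolimits_0(c_j<v_j+3\text{ for some }j)\le ne^{3-b+\rho^2/2}=o(1).\tag{9}
$$

The conditioning event of each block therefore has $\Pr_0$-probability $1-o(1)$. It follows that

$$
\Pr(\mathcal E)\le\{1+o(1)\}\Pr\nolimits_0(\mathcal E)\tag{10}
$$

for every event $\mathcal E$ that involves at most two blocks.

*Choice of $G$ and $h$.* Put

$$
G=\{i:0\le c_i\le1/L\},\qquad\alpha=\int_0^{1/L}g,\qquad\gamma=1.1\,N\alpha .
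$$

Since $p^2\asymp L^2$, $n\asymp e^b/L$ and $\alpha\asymp1/L$, we have $\gamma\asymp de^bL^{-4}\to\infty$. By (10), for large $L$,

$$
\mathbb E|G|^2\le\{1+o(1)\}(N\alpha+N^2\alpha^2)\le\gamma^2.
$$

Let $\varphi$ be the $\mathrm N(-b,\rho^2)$ density. Then $\varphi(0)=\epsilon/(d\rho\sqrt{2\pi})$, and $\varphi(s)/\varphi(0)\to1$ uniformly for $|s|\le2/L$. Set

$$
h=\frac{4\epsilon}{\gamma\,\varphi(2/L)}.
$$

Then $h=O(L^4e^{-b})$, so $h\le1/L$ for large $L$.

*The sets $A_i$.* For $i\in G$, let $A_i\subseteq K$ be defined by three conditions:

- $-2b\le v_i\le0$;
- $v_j\le c_j-3$ for all other $j$ in the block of $i$;
- $v_j\le c_j-h\,\mathbb I(j\in G)$ for all $j$ in other blocks.

Move a point of $A_i$ along $m_i$ until $v_i$ takes any chosen value in $(c_i,c_i+h]$. This raises $v_i$ by at most $2(b+1)$. By (4), it raises every other predictor in the block by at most $2$, so the new point lies in $R_i$. Under $q$, the variable $v_i$ is independent of the component of $\eta$ orthogonal to $m_i$. Consequently

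$$
q(R_i)\ge h\,\varphi(2/L)\,q(A_i)=\frac{4\epsilon}\gamma\,q(A_i).
$$

The event $\{i\in G\}$ and the first two conditions involve only the block of $i$, and together they imply its conditioning event. Their stationary probability is thus at least their $\Pr_0$-probability. This is $\alpha\{1-o(1)\}$, by (9) and the independence of $c_i$ under $\Pr_0$.

The third condition is independent of that block. By (10), for large $L$ it fails with probability at most

$$
\sum_j\Pr(j\in G,\ c_j-h<v_j\le c_j)\le\{1+o(1)\}N\alpha h\varphi(0)\le4\epsilon\le\frac18 .
$$

Hence $\sum_i\Pr(i\in G,\eta\in A_i)\ge\{7/8-o(1)\}N\alpha\ge\gamma/2$. Lemma 4 gives $\kappa_\epsilon\ge\gamma/8$, which has order $de^bL^{-4}$. ∎

### Proof of Theorem 3

(a) Use the rule from the proof of Theorem 1, except that every index with $\sigma_i>\sigma_0$ is kept. The failure probability is still at most $\epsilon$. The core indices and the kept indices with $\sigma_i\le\sigma_0$ number at most $8d+512e\,dL'$ on average.

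Let $\bar v_i=\mathbb Ev_i$. If $i$ is not core and $\sigma_i>\sigma_0$, one of the two outer events in (7) shows that $\nu(|v_i-\bar v_i|\ge\sigma_0/2)\ge1/4$. By Markov's inequality, (F2) and (3),

$$
\Pr(i\text{ not core},\ \sigma_i>\sigma_0)\le4\pi(|v_i-\bar v_i|\ge\sigma_0/2)\le4e^{1-\sigma_0/(2s_i)}\le4/N .
$$

The total is at most $8d+512e\,dL'+4\le1400\,dL'$.

(b) Consider Example B, and let $n\to\infty$ with $d$ and $\epsilon$ fixed. Let $N_0=J\lfloor d/(d_0+1)\rfloor$ be the number of distinct rows. Indices now refer to distinct rows, and $c_j$ is the smallest cutoff among the replicates of row $j$. With $\lambda=n\xi'(0)$,

$$
q(\eta)\propto\exp\Big\{\lambda\sum_jv_j-\|\eta\|^2/2\Big\}.
$$

Integration by parts gives $\mathbb E\{-\eta^\top\nabla\log\pi(\eta)\}=d$, that is,

$$
\mathbb E\|\eta\|^2+n\sum_j\mathbb E\big[v_j\{\xi'(v_j)-\xi'(0)\}\big]=d.
$$

The function $v\{\xi'(v)-\xi'(0)\}$ is at least a positive constant times $\min(v^2,|v|)$. Thus $\eta=O_P(1)$ and $v_j=O_P(n^{-1/2})$. The density bound in (F2) then gives $s_j=O(n^{-1/2})$, so (3) holds for large $n$.

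Given $\eta$, the slacks are independent, with

$$
\Pr(c_j-v_j>x\mid\eta)=\exp[-n\{\xi(v_j+x)-\xi(v_j)\}]\qquad(x\ge0).
$$

Hence the variables $\lambda(c_j-v_j)$ converge jointly in law to independent standard exponentials.

Let $G$ contain all $N_0$ indices, and put $\gamma=N_0$ and $h=1/(10N_0\lambda)$. Define

$$
A_i=\{\eta:\ 0\le c_i-v_i<2/\lambda,\quad z_i^\top\eta\le\lambda,\quad v_j\le c_j-h\text{ for }j\ne i\}.
$$

The limit of $\Pr(\eta\in A_i)$ is at least $(1-e^{-2})e^{-1/10}>1/2$.

Divide $A_i$ into the $20N_0$ pieces on which $(l-1)h\le c_i-v_i<lh$. One of them has probability at least $q(A_i)/(20N_0)$. Translate that piece by $tz_i$, where $t=lh\le2/\lambda$. By (5), its image lies in $R_i$. For large $n$, the translation lowers $\log q$ by at most

$$
3J\lambda t+\lambda t+5t^2/2\le6J+3.
$$

Since $6J+3+\log80\le\ell$,

$$
q(R_i)\ge\frac{e^{-6J-3}}{20N_0}\,q(A_i)\ge\frac{4\epsilon}{N_0}\,q(A_i).
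$$

Lemma 4 gives $\kappa_\epsilon\ge N_0/8$. Finally, $J\ge\ell/20$ and $d_0+1\le16\log\ell\le d$, so $N_0\ge d\ell/(640\log\ell)$. ∎

### Proof of Theorem 4

Write $v'_i=v_i(\eta')$. Let $\hat v_i$ and $\varsigma_i$ be the mean and standard deviation of $v_i$ under $\nu$.

*Slices are rarely much wider than the mean step.* We claim that

$$
\Pr(\varsigma_i\ge16x\Delta_i)\le2^{1-x}\qquad(x\ge1).\tag{11}
$$

Put $\zeta_j=\xi(c_j)$. The density of $(\eta,\zeta)$ is proportional to $q(\eta)\prod_je^{-\zeta_j}\mathbb I\{\xi(v_j)\le\zeta_j\}$, which is log-concave. By (F1), $(\zeta,v_i)$ has density $e^{-\Psi}$ with $\Psi$ convex.

Let $U$ be $\Psi(\zeta,v_i)$ plus an independent standard exponential variable. Then $(\zeta,v_i,U)$ has density $e^{-u}$ on the epigraph of $\Psi$. Given $(\zeta,U)$, the variable $v_i$ is uniform on the interval $\{v:\Psi(\zeta,v)\le U\}$ and is independent of $v'_i$. If $W$ is the length of this interval, it follows that $\mathbb EW\le4\Delta_i$. Thus $\Pr(W\ge8\Delta_i)\le1/2$.

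Convexity of the epigraph makes $W$ concave in $(\zeta,U)$ on its convex domain. By (F1), $y\mapsto\Pr(W\ge y)$ is log-concave, and it equals one at zero. Therefore $\Pr(W\ge8x\Delta_i)\le2^{-x}$ for $x\ge1$.

Given $\zeta$, the variable $W$ is the width of the horizontal section through a uniform point under the graph of the conditional density of $v_i$. That graph has height at most $1/\varsigma_i$, by (F2). Hence $\Pr(W\le\varsigma_i/2\mid\zeta)\le1/2$. This gives $\Pr(\varsigma_i\ge2y)\le2\Pr(W\ge y)$, and (11) follows.

*Failure probability.* By (11) with $x=2\Lambda$ and by (F2), outside an event of probability at most $(2+e)Ne^{-\Lambda}$ we have, for all $i$,

$$
\varsigma_i\le32\Lambda\Delta_i,\qquad|v_i(\eta)-\hat v_i|\le\Lambda\varsigma_i .
$$

Every dropped index then satisfies $c_i-\hat v_i\ge t_i-\Lambda\varsigma_i\ge20\Lambda\varsigma_i$. By Chebyshev's inequality, the interval with endpoints $\hat v_i\pm5\varsigma_i/4$ has $\nu$-probability at least $1/4$. Lemma 3, applied with these intervals, gives $1-q(K)/q(P)\le2Ne^{-\Lambda}$. The failure probability is therefore at most $(4+e)Ne^{-\Lambda}<\epsilon$.

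*Expected size.* Because $v_i\le c_i$,

$$
\mathbb E\{(v_i-v'_i)_+\mid\eta,c\}=D_i(v_i)F_i(v_i)/F_i(c_i)\le D_i(v_i).
$$

By (6),

$$
\mathbb E\{\xi'(v_i)D_i(v_i)\mid c_{-i}\}=\frac{\int gf_iD_i}{\int gF_i}=\mathbb E(w_i\mid c_{-i}).
$$

The pair $(v_i,v'_i)$ is exchangeable and $\xi'$ is increasing. Lemma 1 therefore yields

$$
\sum_i\mathbb E\{\xi'(v_i)|v_i-v'_i|\}\le2\sum_i\mathbb E\{\xi'(v_i)(v_i-v'_i)_+\}\le2d.\tag{12}
$$

Let $X_i=|v_i-\bar v_i|$, where $\bar v_i=\mathbb Ev_i$, and let $C$ denote absolute constants. Since $s_i\le1/4$, (F2) gives $\mathbb Ee^{2X_i}\le C$. By (11), $\mathbb E(v_i-v'_i)^2=2\mathbb E\varsigma_i^2\le C\Delta_i^2$. Two applications of the Cauchy–Schwarz inequality give

$$
\Delta_i^2\le\mathbb E\{e^{-X_i}|v_i-v'_i|\}\,\mathbb E\{e^{X_i}|v_i-v'_i|\}\le C\Delta_i\,\mathbb E\{e^{-X_i}|v_i-v'_i|\}.
$$

By (1), $e^{-X_i}\le\xi'(v_i)/\xi'(\bar v_i)\le e^{X_i}$. Hence

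$$
\Delta_i\,\mathbb E\xi'(v_i)\le C\,\mathbb E\{\xi'(v_i)|v_i-v'_i|\}.\tag{13}
$$

Finally, because $t_i\le\min(1,a\Lambda^2\Delta_i)$,

$$
\Pr(c_i-v_i\le t_i)\le\mathbb E\{\xi(v_i+t_i)-\xi(v_i)\}\le e\,a\Lambda^2\Delta_i\,\mathbb E\xi'(v_i).
$$

Summing over $i$ and applying (12) and (13) proves the bound $Cad\Lambda^2$. ∎
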